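# On the Greedy Guarantee for the Team Selection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract –** We give a short, self-contained proof of the theorem of Vojnović and Yun on greedy team selection. The profit of a team is a non-negative monotone submodular utility minus an increasing convex cost of its size, and the empty team costs nothing. If $a>1$ is the ratio of utility to cost for an optimal team, the theorem gives the greedy algorithm an approximation ratio of $1-\log(a)/(a-1)$ for $a\le e$ and $1-a/(e(a-1))$ for $a\ge e$. Our proof compares the greedy output with a prefix of the greedy order whose length is binomially distributed. One expectation then replaces the interpolation, case analysis and calculus of the original proof. We also shorten the analysis of replication test scores. Under the three sufficient conditions of Vojnović and Yun, and an invertibility assumption that their proof also uses, we improve the guarantee from $1/9$ to $1/6.01$.

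**Keywords:** Team Selection, Submodular Functions, Greedy Algorithm, Test Scores

## 1 Introduction

In many hiring problems, each new member of a team adds less value and more cost than the one before. Vojnović and Yun [VY16] model this by a profit $p(S)=u(S)-c(|S|)$, where $u$ is non-negative, monotone and submodular, and $c$ is increasing and convex with $c(0)=0$. Their main theorem bounds the profit of the greedy algorithm in terms of the utility $u^*$ and the cost $c^*$ of an optimal team.

The obstacle in proving it is integrality. The classical analysis of the greedy algorithm bounds the profit after each whole number of hires. The stated ratio, however, corresponds to hiring $k\min\{1,\log a\}$ people, where $k$ is the optimal team size and $a=u^*/c^*$. This number need not be an integer. Most of the proof in [VY16] is spent on passing from integer to real team sizes.

**Summary of Main Contributions** We remove that part of the proof. Under the assumptions above, we show that the greedy profit satisfies

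$$p^{\mathcal G}\ \ge\ (1-e^{-\theta})\,u^*-\theta\,c^*\qquad\text{for every }\theta\in[0,1],$$

by averaging the classical bound over a $\mathrm{Binomial}(k,\theta)$ number of hires. The choice $\theta=\min\{1,\log a\}$ gives both cases of the theorem with exactly the original constants. The proof relies on no outside result.

The recursion behind the classical bound also yields both halves of the other principal result of [VY16], which says that replication test scores estimate the utility of a team up to constant factors. We assume their conditions (S), (M) and (B), together with an invertibility condition (I) that is implicit in their proof. Their constants $1/2$ and $4$ then become $1-1/e$ and $2e/(e-1)<3.17$, which gives a $1/6.01$-approximation.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 proves the greedy guarantee. Section 5 treats test scores, and Section 6 concludes.

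## 2 Related Work

Nemhauser, Wolsey and Fisher [NWF78] proved the $1-1/e$ guarantee of the greedy algorithm under a cardinality constraint. Inequality (1) and Proposition 1 below are their argument. Feige, Immorlica, Mirrokni and Nazerzadeh [FIMN13] obtained the ratio $1-\log(a)/(a-1)$ for linear costs by integrating the profit gained per unit of utility. Jin et al. [JYY+21] prove a bound of the same form for modular costs. Bounds that weight a submodular term and a linear term differently also appear in [SVW17] and [Fel18], for variants of the continuous greedy algorithm.

The closest work is [VY16], which contains the only earlier proof for convex costs that we know of. Our inequality (4) is the starting point of that proof too. What is new is the way the theorem is deduced from it. Appendix A compares the two deductions.

Test-score algorithms were introduced by Kleinberg and Raghu [KR15]. Sekar, Vojnović and Yun [SVY21] improved the ratio $1/9$ of [VY16] to about $1/7.3$, under a condition called extended diminishing returns. Lee, Vojnović and Yun [LVY21] extended the method to budget constraints. In Section 5, the lower bound with constant $1-1/e$ is due to [SVY21]. The auxiliary individual of constant performance and the argument for Corollary 1 are due to [VY16]. Our contribution there is the proof of the upper bound through inequality (5) and Proposition 1.

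Table 1: Guarantees for profit maximization and how they are proved.

| Cost | Algorithm | Ratio | Argument |
|---|---|---|---|
| cardinality constraint | greedy | $1-1/e$ | recursion [NWF78] |
| linear | greedy | $1-\log(a)/(a-1)$ | integration [FIMN13] |
| convex | greedy | $c_a$ of Theorem 1 | recursion, interpolation and calculus [VY16] |
| convex | greedy | $c_a$ of Theorem 1 | recursion and one expectation (Section 4) |

## 3 Team Selection, Production and Costs

Throughout, "increasing" and "decreasing" are meant in the weak sense.

**Team Selection Problem** Let $N=\{1,\dots,n\}$, and let $u:2^N\to\mathbf R_+$ be monotone and submodular. The profit of a team is $p(S)=u(S)-c(|S|)$. Fix a team $S^*$ of maximum profit, and write $p^*$, $u^*$ and $c^*$ for its profit, utility and cost. Put $a=u^*/c^*$, with $a=\infty$ if $c^*=0<u^*$.

Adding the members of a set $B$ to a set $A$ one at a time, and using monotonicity and submodularity, gives

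$$u(B)\ \le\ u(A\cup B)\ \le\ u(A)+\sum_{i\in B\setminus A}\big(u(A\cup\{i\})-u(A)\big).\tag{1}$$

**Stochastic Model of Team Production** This model is needed only in Section 5. Individuals have independent performances $X_i\ge0$, and $u(S)=\mathbf E[f(X_i:i\in S)]$. Here $f$ is a symmetric non-negative function on finite tuples, with value $0$ on the empty tuple. A *replica* of $i$ is a further individual whose performance is an independent copy of $X_i$.

**Cost Functions** The cost $c:\{0,\dots,n\}\to[0,\infty]$ is increasing, has increasing increments, and satisfies $c(0)=0$. It may be infinite beyond some team size, so cardinality constraints are included. The normalization $c(0)=0$ is also used in [VY16]; see Appendix A.

## 4 The Greedy Algorithm and its Guarantee

The greedy algorithm starts from the empty team. It repeatedly hires a candidate of largest marginal profit, with ties broken arbitrarily, as long as that marginal profit is positive. We write $p^{\mathcal G}$ for the profit of its output.

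**Proposition 1 ([NWF78])** *Let $k\ge1$ and $v,w_0,\dots,w_k\ge0$. If $v\le w_t+k(w_{t+1}-w_t)$ for $0\le t<k$, then*

$$w_t\ge\big(1-(1-1/k)^t\big)\,v\qquad\text{for }0\le t\le k.$$

*In particular, $w_k\ge(1-1/e)v$.*

**Proof** The hypothesis says that $v-w_{t+1}\le(1-1/k)(v-w_t)$. Iterate this, starting from $v-w_0\le v$. ■

**Theorem 1** *Let $u$ be non-negative, monotone and submodular, and let $c$ be increasing with increasing increments and $c(0)=0$. Then*

$$p^{\mathcal G}\ge(1-e^{-\theta})\,u^*-\theta\,c^*\qquad\text{for every }\theta\in[0,1].\tag{2}$$

*Consequently, for $a>1$ we have $p^{\mathcal G}\ge c_a\,p^*$, where*

$$c_a=\begin{cases}1-\dfrac{\log a}{a-1},& a\le e,\\[2mm] 1-\dfrac{a}{e(a-1)},& a\ge e,\end{cases}$$

*and $c_\infty=1-1/e$.*

**Proof** The cost of a hire does not depend on who is hired, so the algorithm always takes a candidate of largest marginal utility. Continue this rule past the stopping point to obtain a chain $\emptyset=S_0\subset S_1\subset\dots\subset S_n$. Along the chain, marginal utilities decrease, by submodularity and the greedy choice, while marginal costs increase. So marginal profits decrease, and stopping at the first non-positive one gives

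$$p^{\mathcal G}=\max_t\,p(S_t).\tag{3}$$

Let $k=|S^*|$. If $k=0$, then $p^{\mathcal G}\ge p(\emptyset)=u^*$ and (2) holds, so let $k\ge1$.

For $t<k$, inequality (1) and the greedy choice give $u^*\le u(S_t)+k\,(u(S_{t+1})-u(S_t))$. Proposition 1 therefore applies with $v=u^*$ and $w_t=u(S_t)$. By convexity, $c(t)\le tc^*/k$ for $t\le k$. Together with (3), these give

$$p^{\mathcal G}\ \ge\ u^*-\Big(1-\frac1k\Big)^{t}u^*-\frac tk\,c^*\qquad\text{for }t=0,1,\dots,k.\tag{4}$$

Now take for $t$ the number $T$ of heads in $k$ independent tosses of a coin that shows heads with probability $\theta$. Then

$$\mathbf E\Big[\frac Tk\Big]=\theta\qquad\text{and}\qquad\mathbf E\Big[\Big(1-\frac1k\Big)^{T}\Big]=\Big(1-\frac\theta k\Big)^k\le e^{-\theta},$$

so the expectation of (4) yields (2).

For $a\le e$, put $\theta=\log a$ to get $p^{\mathcal G}\ge p^*-c^*\log a$. For $a\ge e$, put $\theta=1$ to get $p^{\mathcal G}\ge p^*-u^*/e$. Since $p^*=u^*-c^*$, these bounds equal $c_a\,p^*$. ■

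The coins belong to the analysis only. The guarantee holds for every run of the algorithm.

## 5 Test-Score Algorithms and Their Guarantees

We now work in the stochastic model and fix a limit $k$ on the team size, with $1\le k\le n$. The *replication test score* $s_i$ is the utility of a team of $k$ replicas of $i$. The test-score algorithm hires the $k$ individuals with the highest scores.

For a number $w$, let $f^{-1}(w)=\max\{z\in\mathbf R_+: f(z)\le w\}$. Below, $x$ and $z$ are single performances, $y$ is a tuple, and $\inf f$ and $\sup f$ are taken over non-empty tuples. We use the following conditions.

- **(S)** The utility is finite, monotone and submodular, also when replicas and individuals of constant performance are added to $N$.
- **(M)** For every $x$, the difference $f(z,x)-f(z)$ is decreasing in $z$.
- **(B)** $f(f^{-1}(f(y)),x)\le f(y,x)$ for every $x$ and every non-empty $y$ for which the left side is defined.
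- **(I)** If $\inf f\le w<\sup f$, then $f^{-1}(w)$ exists and $f(f^{-1}(w))=w$.

The first three are the conditions of [VY16, Theorem 4], with (S) stated in the form in which that proof applies it. Condition (I) is not listed there. That proof nevertheless uses it, both to choose a constant performance with a prescribed output and in step (a) of its display (20).

**Theorem 2** *Let $\beta=1-1/e$, and let $S$ be a non-empty team, possibly containing replicas.*

1. *Under (S), if $|S|=k$, then $u(S)\ge\beta\min_{i\in S}s_i$.*
2. *Under (S), (M), (B) and (I), if $|S|\le k$, then $u(S)\le(2/\beta)\max_{i\in S}s_i$.*

**Proof of Claim 1** Write $S=\{1,\dots,k\}$ and $w_t=u(\{1,\dots,t\})$. Apply (1) with $A=\{1,\dots,t\}$ and with $B$ a set of $k$ new replicas of $t+1$. This gives $s_{t+1}\le w_t+k(w_{t+1}-w_t)$. Now use Proposition 1 with $v=\min_{i\in S}s_i$.

**Proof of Claim 2** Let $s=\max_{i\in S}s_i$. It suffices to prove $u(S)\le2v$ for every $v>s/\beta$. This is clear if $\sup f\le v$. Otherwise $\inf f\le s<v<\sup f$, so by (I) the number $z=f^{-1}(v)$ satisfies $f(z)=v$.

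Put $\Delta(x)=f(z,x)-f(z)\ge0$. We claim that for every tuple $y$ and every $x$,

$$f(y,x)-f(y)\ \ge\ \big(1-f(y)/v\big)\,\Delta(x).\tag{5}$$

If $f(y)>v$, the left side is non-negative and the right side is non-positive. If $f(y)\le v$, the left side is even at least $\Delta(x)$. For empty $y$, this is submodularity. For non-empty $y$, the number $z'=f^{-1}(f(y))$ satisfies $z'\le z$ and $f(z')=f(y)$, so (B) and (M) give

$$f(y,x)-f(y)\ \ge\ f(z',x)-f(z')\ \ge\ \Delta(x).$$

Fix $i\in S$, and let $\delta_i=\mathbf E[\Delta(X_i)]$. For $t\le k$, let $w_t$ be the utility of $t$ replicas of $i$, so that $w_t\le s_i<v$. In (5), let $y$ be the performances of $t$ replicas and $x$ the performance of one more. By independence, taking expectations gives

$$w_{t+1}-w_t\ \ge\ (v-w_t)\,\delta_i/v.$$

If $\delta_i\ge v/k$, Proposition 1 would give $s_i=w_k\ge\beta v>s$, which is false. Hence $\delta_i<v/k$ for every $i\in S$. Finally, apply (1) with $B=S$ and with $A$ consisting of one individual of constant performance $z$. This gives $u(S)\le v+\sum_{i\in S}\delta_i\le2v$. ■

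**Corollary 1** *Under (S), (M), (B) and (I), the team $A$ chosen by the test-score algorithm satisfies $u(A)\ge u(O)/6.01$ for every $O\subseteq N$ with $|O|\le k$.*

**Proof** Let $\sigma$ be the lowest score in $A$. Every member of $O\setminus A$ has score at most $\sigma$. By (S) and Theorem 2,

$$u(O)\le u(A)+u(O\setminus A)\le u(A)+2\sigma/\beta\le(1+2/\beta^2)\,u(A),$$

and $1+2/\beta^2<6.01$. ■

## 6 Conclusion

The greedy guarantee of [VY16] follows from the classical greedy bound by averaging over a binomial number of hires. Under conditions (S), (M), (B) and (I), the same classical recursion gives both bounds for replication test scores and a $1/6.01$-approximation. We do not know the best possible ratio under those conditions.

## A Remarks on the Proof of Theorem 1

**Comparison with the original proof** The proof in [VY16] reaches (4) by citing the classical greedy bound and leaving (3) implicit. Both steps are proved above. It then continues in four steps:

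1. It extends $t\mapsto(1-1/k)^t$ to a piecewise linear function $g$ of a real variable.
2. It transfers (4) to real arguments.
3. On each unit interval, it distinguishes two cases, according to whether $e^{-x/k}$ takes the value of $g$ at the left endpoint.
4. In the harder case, it locates the maximum of the concave function $g(x)-e^{-x/k}$ by differentiation and checks its sign.

All four steps are replaced by the identity $\mathbf E[(1-1/k)^T]=(1-\theta/k)^k$, which holds because each toss contributes an independent factor of mean $1-\theta/k$. It matters that we average before passing to exponentials. Using $(1-1/k)^t\le e^{-t/k}$ first would leave $\mathbf E[e^{-T/k}]$, which by Jensen's inequality is at least $e^{-\theta}$.

**The cost of the empty team** Display (9) of [VY16] uses $c(t)\le tc^*/k$, which at $t=0$ says that $c(0)=0$. This assumption cannot simply be dropped.

Let three individuals cover the sets $\{1,2\}$, $\{3,4\}$ and $\{2,3\}$, let $u$ count the covered points, and let $(c(0),\dots,c(3))=(3,3,3,5)$. Then $p^*=1$, $a=4/3$ and $c_a>0$. A greedy run that begins with the third individual ends with profit $0$.

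The assumption can, however, be weakened to $c(0)\le u(\emptyset)$. Subtract $c(0)$ from both $u$ and $c$, which changes no profit, and apply Theorem 1. The resulting lower bound exceeds the right side of (2) by $(\theta-1+e^{-\theta})\,c(0)\ge0$.
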